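# Which Vertex Counts Make Orthogonal Shapes Testable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many point probes can verify a shape only if something is promised about the unknown object. For orthogonal shapes, Romanik and Salzberg used the promise that the object has as many vertices as the model. We determine which ways of counting vertices make this promise sufficient. Our objects are finite unions of half-open boxes in $E^d$, $d\ge2$. A count gives each vertex a nonnegative integer weight that depends only on the occupied orthants around it, up to reflection. A count admits finite test sets exactly when the weight is an even, subadditive function of the alternating sum of the occupied orthants, vanishing at 0 and positive at 1. Thus exactly $2^{d-1}$ counts with weights 0 and 1 work, and for $d\ge3$ the ordinary number of vertices is not one of them. For each of these $2^{d-1}$ counts, the worst-case number of test points per vertex is $2^{\Theta(d)}$. Yet two random points per vertex expose any fixed faulty object with constant probability, in every dimension.

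**Keywords:** Testing, probing, orthogonal polyhedra, teaching dimension

## 1 Introduction

An inspector who touches a machined part at finitely many points cannot rule out a defect elsewhere. Inspection becomes possible if the part is known to be no more complicated than its design. The probes can then confirm enough features to account for all of its complexity, leaving none for a defect. Whether this works depends on how complexity is measured. If an imperceptibly small change makes the part simpler, then the amount saved can be spent on a large defect that no probe meets.

Verification by point probes was studied by Romanik and Smith [RSm94], and for polygons by Arkin et al. [ABM+97]. It is a geometric, approximate form of teaching a concept by examples [GK95]. The work closest to ours is that of Romanik and Salzberg [RS95] on orthogonal shapes. They test a planar shape with $n$ vertices using $3n$ points, counting twice a point at which two corners touch. In three dimensions they show that fixing the number of faces is not enough, and they propose a test with 8 points per vertex. Their choices raise two questions. Which ways of counting vertices allow testing? And must the number of points per vertex keep growing with the dimension?

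We answer these questions for half-open objects and local, reflection-invariant counts with nonnegative integer weights. The answers involve the *index* of a point, which is the number of occupied even orthants around it minus the number of occupied odd ones.

- A count allows testing if and only if it is an even, subadditive function of the index that vanishes at 0 and is positive at 1 (Theorem 1). The planar count of [RS95] has this form, but the three-dimensional count does not. We give a polyhedron with 48 vertices for which their test fails, as does every finite test that avoids its boundary.
- Whenever testing is possible, $2^dn$ points suffice for an object of weight $n$. If a corner of a box has weight 1, then one random point detects any fixed faulty object with probability at least $1/(2n)$ (Theorem 2).
- For every count with weights 0 and 1 that allows testing, and all large $d$, some unions of disjoint cubes need more than $1.04^dn$ test points (Theorem 3).

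The index itself is well known. Up to sign, it is the weight in the vertex representation of Esperança and Samet [ES98] and the valuation $\tau_d$ of Richter [Ric22]. The points of odd index are the extreme vertices of Aguilera and Ayala [AA97] and of Bournez, Maler and Pnueli [BMP99]. Those papers use it to represent and measure shapes. Here it is shown to be the only information about a vertex that a testable count can use.

## 2 Testability

Fix $d\ge2$. An *object* is a finite union of bounded boxes $\prod_i[a_i,b_i)$ in $E^d$. We identify it with its characteristic function. As in [RS95], an object $p$ is *consistent* with a target $q$ on a set $T$ if they agree on $T$, and its *error* is the volume of $p\triangle q$. Given $\epsilon>0$, a finite set $T$ is a *test set* for $q$ in a class if every consistent member of the class has error at most $\epsilon$.

A *pattern* is a function $F:\{0,1\}^d\to\{0,1\}$. The pattern $p_x$ of $p$ at a point $x$ records which open orthants at $x$ are occupied near $x$, with $\sigma_i=0$ denoting the lower side in direction $i$. A pattern is *flat* if it is independent of some coordinate. A *vertex* is a point whose pattern is not flat, that is, a point where faces perpendicular to all $d$ axes meet. The *index* of a pattern is
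$$\iota(F)=\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_d}F(\sigma).$$
It takes every integer value in $[-R,R]$, where $R=2^{d-1}$. It vanishes on flat patterns and changes sign when one coordinate is reflected.

**Definition.** A *count* is a function $w$ from patterns to nonnegative integers that vanishes on flat patterns and is invariant under reflection of any coordinate. It is *unweighted* if its values lie in $\{0,1\}$. The *weight* of an object is $w(p)=\sum_xw(p_x)$, and $O_n(w)$ is the class of objects of weight $n$. The count is *testable* if, for all $n$ and $\epsilon>0$, every member of $O_n(w)$ has a test set in $O_n(w)$.

Throughout, $c$ denotes the weight of a single occupied orthant, so a box has weight $2^dc$. If $A$ and $B$ are patterns in $d-1$ variables, then $A|_iB$ is the pattern equal to $A$ where $\sigma_i=0$ and to $B$ where $\sigma_i=1$. Note that $\iota(A|_iB)=\iota(A)-\iota(B)$.

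Half-open boxes serve to break ties when a probe lands on a face. One may instead use closed objects, keep test points off the target's boundary, and reject any object whose boundary contains a test point. Our results on the existence and size of test sets are the same in that model. Indeed, our test points avoid the target's boundary, and the stricter rule only rejects more objects. Conversely, translating a consistent half-open object by $-(\delta,\dots,\delta)$, for small $\delta>0$, keeps it consistent and moves its boundary off the test points.

## 3 Testable Counts

Call a function $\omega$ from $\{-R,\dots,R\}$ to the nonnegative integers *admissible* if
$$\omega(0)=0<\omega(1),\qquad \omega(-a)=\omega(a),\qquad \omega(a+b)\le\omega(a)+\omega(b)$$
whenever the arguments are in range.

**Theorem 1.** A count $w$ is testable if and only if $w(F)=\omega(\iota(F))$ for some admissible $\omega$ and all patterns $F$.

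**Proof.** Sufficiency is proved in Theorem 2. For necessity, let $w$ be testable. Then $c>0$, since otherwise a large distant box could be added to any object without changing its weight. We first show that a saving in weight can be turned into a large error.

**Claim 1a.** Let $c>0$, let $q_0$ be an object in a box $U$, and let $0<N\le\infty$. Suppose that for every finite $T$ with $|T|<N$, some object in $U$ of weight less than $w(q_0)$ is consistent with $q_0$ on $T$. Let $q$ consist of $k\ge2^{d+1}c$ translates of $q_0$, whose copies of $U$ have disjoint closures. Then, for every $\epsilon$, a test set for $q$ in $O_{w(q)}(w)$ has at least $kN/2$ points. If $N=\infty$, there is no test set.

**Proof.** If $|T|<kN/2$, then at least $2^dc$ copies of $U$ contain fewer than $N$ points of $T$. Each of these copies has a consistent replacement that saves a positive integer amount of weight. Among any $2^dc$ integers, some nonempty subfamily has sum divisible by $2^dc$. Make the replacements in such a subfamily, saving $2^dcj$ with $j\ge1$. Then add $j$ boxes of volume greater than $\epsilon$, far from each other, from $T$, and from the copies of $U$. The result is consistent, has weight $w(q)$, and has error greater than $\epsilon$. Claim 1a □

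The next argument inserts thin layers into an object. The same device is used to show that lower semicontinuous interface energies obey a triangle inequality (see [AB90]).

**Claim 1b.** For every direction $i$ and all patterns $A,B,C$ in $d-1$ variables,
$$w(A|_iC)\le w(A|_iB)+w(B|_iC).\tag{1}$$

**Proof.** Suppose that (1) fails, and put $F=A|_iC$. For a large integer $M$, define an object in $U=[0,M)^d$ by
$$q_0(x)=F(\lfloor x_1\rfloor\bmod2,\dots,\lfloor x_d\rfloor\bmod2).$$
At each of the $(M-1)^d$ interior lattice points, its pattern is a reflection of $F$.

Given a finite set $T$, choose $0<\delta<1$ so that the slabs $t-\delta\le x_i<t$, for $t=1,\dots,M-1$, miss $T$. In the part of $U$ covered by these slabs, replace the value of $q_0$ by $B((\lfloor x_j\rfloor\bmod2)_{j\ne i})$. The resulting object $p$ is consistent on $T$.

For each interior lattice point $v$, the patterns of $p$ at $v$ and $v-\delta e_i$ are reflections of $A|_iB$ and $B|_iC$, in some order. All other vertices of $p$ lie on the boundary of $U$, and there are $O(M^{d-1})$ of them, uniformly in $\delta$. Hence
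$$w(q_0)-w(p)\ge(M-1)^d-O(M^{d-1}).$$
This is positive for a value of $M$ that does not depend on $T$. Claim 1a with $N=\infty$ now contradicts testability. Claim 1b □

A *domino* in direction $j$ is a pair of elements of $\{0,1\}^d$ that differ only in coordinate $j$. We identify it with its characteristic function.

**Claim 1c.** If a pattern $F$ vanishes on a domino $D$, then $w(F+D)=w(F)$.

**Proof.** Let $D$ have direction $j$, and fix $i\ne j$. We first show that $w(G+D)=0$ whenever $G$ vanishes on $D$ and is independent of coordinate $i$. We use induction on the number of coordinates other than $j$ on which $G$ depends.

If there are none, then $G=0$, because $D$ contains both values of coordinate $j$. Thus $G+D=D$ is flat.

Otherwise let $G$ depend on coordinate $k\notin\{i,j\}$. After a reflection, $D$ lies in the half $\sigma_k=0$. Write $G=A|_kB$, and let $G'=A|_kA$. By (1),
$$w(G+D)\le w((A+D)|_kA)+w(A|_kB)=w(G'+D)+w(G).$$
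The last term is zero because $G$ is flat. The pattern $G'$ vanishes on $D$. It is independent of coordinate $k$ and of every coordinate of which $G$ is independent. So $w(G'+D)=0$ by induction.

Now let $F$ be any pattern vanishing on $D$. We may assume that $D$ lies in the half $\sigma_i=0$, and write $F=A|_iC$. Taking $G=A|_iA$ above gives $w((A+D)|_iA)=0$, and by reflection $w(A|_i(A+D))=0$. Applying (1) in both directions gives $w((A+D)|_iC)=w(A|_iC)$. Claim 1c □

**Claim 1d.** Patterns with equal indices have equal weights.

**Proof.** Encode $F$ by placing a token on each even $\sigma$ with $F(\sigma)=1$ and each odd $\sigma$ with $F(\sigma)=0$. There are $R+\iota(F)$ tokens. Moving a token along an edge of the cube to a vacant position adds or removes a domino, so it preserves the weight. Transpositions along the edges of a connected graph generate all permutations of its vertices. Hence such moves connect any two placements of the same number of tokens. Claim 1d □

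We can therefore write $w=\omega\circ\iota$. Flat patterns give $\omega(0)=0$, reflections give $\omega(-a)=\omega(a)$, and $\omega(1)=c>0$. Suppose that $a,b,a+b\in[-R,R]$. The integers $0,-a,-a-b$ differ pairwise by at most $R$, so a common integer translation puts them in $[-R/2,R/2]$. They are then the indices of three patterns $A,B,C$ in $d-1$ variables. For these patterns, (1) reads $\omega(a+b)\le\omega(a)+\omega(b)$. Theorem 1 □

The *modulus* $m$ of an admissible function is its least positive zero, or $R+1$ if it has none. Thus $m\ge2$. For $m\le a\le R$, subadditivity gives $\omega(a)=\omega(a-m)$. It follows that
$$\omega(a)=0\quad\text{if and only if}\quad m\mid a.\tag{2}$$
Conversely, the function that is 0 on multiples of $m\ge 2$ and 1 elsewhere is admissible. This proves the following.

**Corollary 1.** There are exactly $2^{d-1}$ testable unweighted counts in $E^d$. For $m=2,\dots,2^{d-1}+1$, they count the points whose index is not divisible by $m$.

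The first of these counts the extreme vertices of [AA97, BMP99], and the last counts the vertices of [ES98]. The planar count of [RS95] is the weighted count $\omega(a)=|a|$.

For $d\ge3$, the pattern supported on $(0,0,0,0,\dots,0)$ and $(1,1,1,0,\dots,0)$ has index zero but is not flat. So the ordinary number of vertices is not a testable count. For a small example, take the union of the four bars
$$[0,5)\times[j,j+1)\times[0,1),\qquad[j,j+1)\times[0,5)\times[1,2),\qquad j=1,3.$$
This solid torus has 48 vertices: the 32 corners of the bars and the 16 corners of the four contact squares. Given any finite set of test points, shave a layer that misses them from the top of the lower bars. Only 32 vertices remain, and two large distant boxes restore the total to 48.

The example also works for closed objects if the test points avoid the target's boundary, as the $8n$ points in Theorem 4 of [RS95] do. That test therefore needs an extra hypothesis, which Corollary 2 supplies. Its proof assumes that three perpendicular faces entering a small cube must meet there, and the shaved bars show that they need not. We make no claim about closed objects probed exactly on the target's boundary.

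## 4 Test Sets in Any Dimension

We now show that every admissible function gives a testable count. We place one point in each orthant around a vertex, as in [RS95]. It turns out that a faulty object must disagree with the target on many of these points, so a small random sample is enough to expose it.

**Theorem 2.** Let $w=\omega\circ\iota$ with $\omega$ admissible, let $q\in O_n(w)$, and let $\epsilon>0$. There is a set $T$ of at most $2^dn$ points such that every object $p$ with $w(p)\le n$ and error greater than $\epsilon$ disagrees with $q$ on at least $2^d/(c+1)$ points of $T$. In particular, $T$ is a test set. For $n\ge1$, a uniformly random point of $T$ detects any given such $p$ with probability at least $1/((c+1)n)$.

**Proof.** Subadditivity of $\omega$ gives (1). For a box $K=\prod_i(a_i,b_i]$, let $p[K]$ be the pattern formed by the values of $p$ at the $2^d$ corners of $K$.

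**Claim 2a.** For every object $p$ and every such box $K$,
$$\iota(p[K])=\sum_{x\in K}\iota(p_x),\qquad w(p[K])\le\sum_{x\in K}w(p_x).$$

**Proof.** Call the endpoints of the $i$th sides of the boxes forming $p$ its breakpoints in direction $i$. If some side of $K$ contains no breakpoint, then all the patterns involved are flat. If each side contains exactly one, say $x_i$, then $p[K]=p_x$ and all other points of $K$ are flat. Any $K$ can be cut into boxes of these two kinds. At each cut the index is additive, and the weight is subadditive by (1). Claim 2a □

Taking all the $a_i$ very negative gives the reconstruction formula of [ES98],
$$p(y)=(-1)^d\sum_{x\le y}\iota(p_x),\tag{3}$$
where $x\le y$ is meant coordinatewise. Let $m$ be the modulus of $\omega$. By (2) and (3), only the empty object has weight zero, so we may assume $n\ge1$.

Let $X_i\subset[-\rho,\rho]$ be the set of breakpoints of $q$ in direction $i$. Choose $0<\alpha<1$ smaller than half of every gap in every $X_i$, and such that
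$$2\alpha(2\rho+2)^{d-1}\sum_i|X_i|\le\epsilon.$$
Let $V$ be the set of points $v$ with $w(q_v)>0$. For $v\in V$ put $K_v=\prod_i(v_i-\alpha,v_i+\alpha]$, and let $T$ consist of the corners of these cubes. The cubes have disjoint closures, $q[K_v]=q_v$, and $|T|=2^d|V|\le2^dn$.

**Claim 2b.** If $w(p)\le n$ and $p$ is consistent with $q$ on $T$, then its error is at most $\epsilon$.

**Proof.** We have $p[K_v]=q_v$ for all $v\in V$. By Claim 2a, the cubes $K_v$ contain vertices of $p$ of total weight at least $n$. So outside these cubes every index of $p$ is divisible by $m$. The same is true of $q$.

Consider (3) modulo $m$, which still determines $p(y)$ because $m\ge2$. If some $y_i<-\rho-1$, then $p(y)=0$. If some $y_i>\rho+1$, then increasing $y_i$ does not change $p(y)$, so $p(y)=0$ because $p$ is bounded. Thus $p\subset[-\rho-1,\rho+1]^d$.

Suppose that each $y_i$ is farther than $\alpha$ from $X_i$. Then each $K_v$ is contained in $\{x:x\le y\}$ or disjoint from it. By Claim 2a, it contributes equally to the sums (3) for $p$ and $q$. Hence $p(y)=q(y)$. The remaining points of $[-\rho-1,\rho+1]^d$ have volume at most $\epsilon$ by the choice of $\alpha$. Claim 2b □

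**Claim 2c.** If $w(p)\le n$ and $p$ disagrees with $q$ on exactly $s\ge1$ points of $T$, then $(c+1)s\ge2^d$.

**Proof.** Choose $L$ so that $p$, $q$ and $T$ lie in $(-L,L)^d$. The hyperplanes $x_i=\xi\pm\alpha$, for $\xi\in X_i$, cut $(-L,L]^d$ into a grid of boxes that includes the $K_v$. Let $W$ be the set of grid boxes $K$ with
$$\iota(p[K])\not\equiv\iota(q[K])\pmod m.$$
If $W$ were empty, Claim 2a and (3) would give $p=q$ on $T$. So $W$ is nonempty.

The union of a full row of grid boxes, in any direction, is a box whose corners lie outside both objects. The indices of each object therefore sum to zero along the row, and a row that meets $W$ meets it at least twice. This forces $|W|\ge2^d$, by the usual distance argument for product codes: $W$ meets at least two parallel layers, and by induction it has at least $2^{d-1}$ members in each layer that it meets.

At most $s$ of the cubes $K_v$ belong to $W$. Any other $K\in W$ has $m\mid\iota(q[K])$, so $w(p[K])\ge1$ by (2). Changing one value of a pattern changes its index by 1 and its weight by at most $c$, so $\sum_{v\in V}w(p[K_v])\ge n-cs$. Therefore
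$$n\ge w(p)\ge\sum_Kw(p[K])\ge(n-cs)+(2^d-s).$$
Claim 2c □

An object with weight at most $n$ and error greater than $\epsilon$ has $s\ge1$ by Claim 2b, and so $s\ge2^d/(c+1)$ by Claim 2c. Theorem 2 □

When $c=1$, a sample of $2n$ independent points of $T$ detects any fixed faulty object with probability at least $1-1/e$.

A linear number of random points is also necessary. Let $c=1$, and take the union of the cubes $\prod_i[2k_i,2k_i+1)$ with $0\le k_i<M$, so that $n=(2M)^d$. Fill any one unit cell of $[0,2M-1)^d$ whose lowest corner has odd coordinate sum. All $2^d$ of its corners acquire index zero, which pays for one large distant box. Using a different distant box each time gives $((2M-1)^d-1)/2$ faulty objects whose differences from the target are disjoint. A random set of fixed size that detects each with probability at least $1/2$ thus has at least $(1/4-o(1))n$ points as $M\to\infty$.

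Theorem 2 also repairs the three-dimensional test of [RS95] and extends it to all dimensions.

**Corollary 2.** If $q$ has $n$ vertices and none has index zero, then $q$ has a test set of $2^dn$ points in the class of all objects with at most $n$ vertices.

**Proof.** Apply Theorem 2 to the count of points of nonzero index. This count equals $n$ on $q$ and is at most $n$ throughout the class. Corollary 2 □

## 5 Disjoint Cubes in High Dimensions

Since the cost per vertex of a random test does not depend on $d$, one might expect the same of a well-chosen test set. By Theorem 2, no family of faulty objects with disjoint differences from the target can prove a lower bound above $2n$ when $c=1$. Nevertheless, exponentially many points per vertex can be needed.

**Theorem 3.** For all sufficiently large $d$, there are unions $q$ of pairwise separated unit cubes in $E^d$, with arbitrarily large numbers $n$ of vertices, that have the following property. For every testable unweighted count $w$ and every $\epsilon>0$, each test set for $q$ in $O_n(w)$ has at least
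$$(9/8)^{d/3}\,2^{-O(\sqrt{d\log d})}\,n>1.04^d\,n$$
points. The implied constant is absolute.

**Proof.** By Theorem 1, $c=1$ and patterns of index zero have weight zero. We will construct an object whose vertices are exponentially sparse in a grid, yet include nearly all lattice points of each of many disjoint blocks. This is possible because a point on the boundary of a block can be shared by exponentially many blocks.

Put
$$\ell=\lceil2d/3\rceil,\qquad r=\lceil\ell/2+\sqrt{\ell\ln\ell}\,\rceil.$$
For $0\le k\le4d$, call the interval $[k,k+1)$ *outer* if $k\equiv0\pmod4$, *inner* if $k\equiv2\pmod4$, and a *gap* if $k$ is odd. Each integer in $[0,4d+1]$ is an endpoint of exactly one interval that is not a gap, and we call it outer or inner accordingly. A *cell* is a product of $d$ of these intervals.

Let $q_0$ be the union of the cells with no gap side and at most $r$ inner sides. These cubes are pairwise separated. Their vertices are the lattice points of $[0,4d+1]^d$ with at most $r$ inner coordinates. Hence
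$$w(q_0)\le2^d(d+1)^d\sum_{j\le r}\binom dj\le e\,2^dd^d\sum_{j\le r}\binom dj.\tag{4}$$

For $0\le k<d$, call $[4k,4k+1)$ *short* and $[4k+1,4k+4)$ *long*. A long interval consists of a gap, an inner interval and another gap. The four integers in its closure are outer, inner, inner and outer. Both endpoints of a short interval are outer.

A *block* is a product of $\ell$ long and $d-\ell$ short intervals, in any order. There are $\binom d\ell d^d$ blocks, and they are pairwise disjoint. Each has $3^\ell$ cells. Its closure has $P=4^\ell2^{d-\ell}$ lattice points, which we call its *nodes*.

Let $T$ be any set with fewer than
$$N=\frac19\binom d\ell d^d\,3^\ell$$
points. Fix a block that contains fewer than $3^\ell/9$ of them. Call a cell of this block *free* if it has an odd number of gap sides and contains no point of $T$. Free cells are disjoint from $q_0$.

**Claim 3a.** At most $P/\ell^2$ nodes of the block are not vertices of $q_0$.

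**Proof.** The number of inner coordinates of a uniformly random node is binomial with parameters $\ell$ and $1/2$. By Hoeffding's inequality, it exceeds $r$ with probability at most $\exp(-2(r-\ell/2)^2/\ell)\le\ell^{-2}$. Claim 3a □

**Claim 3b.** At least $P/3$ nodes are corners of free cells.

**Proof.** The fraction of cells in the block with an odd number of gap sides is $(1-(-1/3)^\ell)/2\ge4/9$. So at least a third of its cells are free.

We choose a cell and a node together, independently in each direction. Draw $t$ uniformly from $[0,1)$, and number the intervals and integers of that side from zero. On a long side take interval $\lfloor3t\rfloor$ and integer $\lfloor4t\rfloor$. On a short side take the only interval and integer $\lfloor2t\rfloor$. The cell and the node are each uniformly distributed. Since $\lfloor4t\rfloor-\lfloor3t\rfloor\in\{0,1\}$, the node is always a corner of the cell, which is free with probability at least $1/3$. Claim 3b □

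We next select free cells so that many vertices touch exactly one of them. We use the familiar method of sampling at a random scale, as in isolation and unique coverage arguments [VV86, DFHS08].

**Claim 3c.** Some object obtained by adding free cells to $q_0$ has weight less than $w(q_0)$.

**Proof.** Choose $j$ uniformly from $\{1,\dots,\ell+1\}$, and select each free cell independently with probability $\pi=2^{-j}$. Suppose that a node is a corner of $u$ free cells, where $1\le u\le2^\ell$. For $j=\lceil\log_2u\rceil+1$ we have $1/4<u\pi\le1/2$. For this $j$, exactly one of the $u$ cells is selected with probability
$$u\pi(1-\pi)^{u-1}\ge u\pi(1-u\pi)\ge1/8.$$
By Claims 3a and 3b, there is thus a selection for which at least
$$\frac{(1/3-\ell^{-2})P}{8(\ell+1)}\tag{5}$$
vertices of $q_0$ are corners of exactly one selected cell. Add the selected cells to $q_0$.

At each of these vertices two orthants are now occupied, one by a cube of $q_0$ and one by a selected cell. They differ in exactly the directions in which the selected cell has a gap side. The number of such directions is odd, so the index becomes zero and the weight drops from 1 to 0.

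No other vertex of $q_0$ gains weight, since $w$ is unweighted. Only the remaining nodes of the block can gain weight, and by Claim 3a they gain at most $P/\ell^2$ in total. This is less than (5) for $\ell\ge30$. Claim 3c □

The object in Claim 3c is consistent with $q_0$ on $T$ and lies in $[0,4d+1)^d$. So Claim 1a applies. Let $q$ consist of any number $k\ge2^{d+1}$ of distant translates of $q_0$, and let $n=k\,w(q_0)$. By (4), every test set for $q$ has at least
$$\frac{N}{2w(q_0)}\,n\ \ge\ \frac1{18e}\cdot\frac{3^\ell}{2^d}\cdot\frac{\binom d\ell}{\sum_{j\le r}\binom dj}\,n$$
points.

Let $H$ be the binary entropy function. Since $r=d/3+O(\sqrt{d\log d})$, for large $d$ we have
$$\binom d\ell=2^{dH(1/3)-O(\log d)},\qquad\sum_{j\le r}\binom dj\le2^{dH(r/d)}=2^{dH(1/3)+O(\sqrt{d\log d})}.$$
Finally, $3^\ell/2^d\ge(9/8)^{d/3}$, and $9/8>1.124864=1.04^3$. Theorem 3 □

The difficulty comes from the class in which the target is tested. If the unknown object is promised to consist of the same number of disjoint boxes, then Theorem 2 of [RS95] tests this target with only $(4d+2)n/2^d$ points.

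## 6 Conclusion

Among local, reflection-invariant integer counts of half-open orthogonal shapes, the testable ones are exactly the admissible functions of the index. For the unweighted ones, a random test needs a bounded number of points per vertex. A test set that must expose all faulty objects at once needs, in the worst case and for large $d$, between $1.04^d$ and $2^d$ points per vertex.

The correct base of this exponential remains open. Our lower bound also uses the fact that no vertex weighs more than a corner of a box, so it does not cover $\omega(a)=|a|$, the direct extension of the planar count of [RS95]. It would be interesting to know whether polynomially many points per unit of weight suffice for that count. A further problem is to classify the testable counts for closed objects when probes may lie exactly on the target's boundary.

## References

[AA97] A. Aguilera and D. Ayala. Orthogonal Polyhedra as Geometric Bounds in Constructive Solid Geometry. In *Proceedings of the Fourth ACM Symposium on Solid Modeling and Applications*, 1997.

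[AB90] L. Ambrosio and A. Braides. Functionals Defined on Partitions in Sets of Finite Perimeter II: Semicontinuity, Relaxation and Homogenization. *Journal de Mathématiques Pures et Appliquées*, 69:307–333, 1990.

[ABM+97] E. M. Arkin, P. Belleville, J. S. B. Mitchell, D. Mount, K. Romanik, S. Salzberg, and D. Souvaine. Testing Simple Polygons. *Computational Geometry*, 8:97–114, 1997.

[BMP99] O. Bournez, O. Maler, and A. Pnueli. Orthogonal Polyhedra: Representation and Computation. In *Hybrid Systems: Computation and Control*, LNCS 1569, pages 46–60, 1999.

[DFHS08] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour. Combination Can Be Hard: Approximability of the Unique Coverage Problem. *SIAM Journal on Computing*, 38:1464–1483, 2008.

[ES98] C. Esperança and H. Samet. Vertex Representations and Their Applications in Computer Graphics. *The Visual Computer*, 14:240–256, 1998.

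[GK95] S. A. Goldman and M. J. Kearns. On the Complexity of Teaching. *Journal of Computer and System Sciences*, 50:20–31, 1995.

[Ric22] D. Richter. Generic Orthotopes. arXiv:2210.12012, 2022.

[RS95] K. Romanik and S. Salzberg. Testing Orthogonal Shapes. *Computational Geometry*, 5:33–49, 1995.

[RSm94] K. Romanik and C. Smith. Testing Geometric Objects. *Computational Geometry*, 4:157–176, 1994.

[VV86] L. G. Valiant and V. V. Vazirani. NP Is as Easy as Detecting Unique Solutions. *Theoretical Computer Science*, 47:85–93, 1986.
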